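# No Constant-Factor Integer Decomposition for Steiner Trees on Nested Terminal Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Chekuri and Shepherd rounds $k$ fractional solutions of one 0-1 proper network design problem, whose sum is integral, to $k$ integral solutions while at most doubling the load on each edge. We show that no constant factor suffices once the requirements vary along a chain, even for Steiner trees. For every $c$ we construct an undirected graph and terminal sets $T_1\supseteq\dots\supseteq T_k$ whose trees pack fractionally with load one, although every choice of one tree per set uses some edge $c$ times. With $m$ distinct terminal sets the loss is $\Omega(\log\log m/\log\log\log m)$. For the cut relaxation, the factor two already fails with three distinct sets, and its validity for two sets would imply Kriesell's conjecture. In contrast, it holds for every list of 0-1 downward monotone functions.

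**Keywords:** integer decomposition, Steiner tree packing, proper function, congestion, integrality gap.

## 1 Introduction

This article concerns the limits of the following decomposition theorem. The terminology is recalled in Section 1.1.

**Theorem 1.1 (Chekuri, Shepherd [3])** *Let $f$ be a $\{0,1\}$ function that is proper or downward monotone. If $x\in P(G,f)$ and $kx$ is integral, then $2kx$ dominates a sum of $k$ integral $f$-connectors.*

A *$T$-tree* is a tree containing the node set $T$. A *fractional packing* for terminal sets $T_1,\dots,T_k$ consists of a probability distribution on $T_j$-trees for each $j$. Its *load* is the maximum, over all edges, of the expected number of these $k$ trees that use the edge.

If all the $T_j$ are equal, Theorem 1.1 turns a fractional packing of load one into $k$ trees that use each edge at most twice. If the $T_j$ are unrelated pairs of nodes, we have a multicommodity flow problem, and no constant congestion suffices [1]. Between these cases lie nested terminal sets, where every tree could also do the job of every later tree. Our main result is that nesting is not enough.

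**Theorem 1.2** *For every integer $c\ge2$ there are an undirected multigraph $G$ and terminal sets $T_1\supseteq T_2\supseteq\dots\supseteq T_k$ with the following properties.*

1. *There is a fractional packing of load at most $1$.*
2. *If $H_j$ is a $T_j$-tree for $1\le j\le k$, then some edge belongs to at least $c$ of the $H_j$.*
3. *The number of distinct sets among the $T_j$ is at most $\exp(c^{O(c)})$.*

Take an even integer $\sigma\ge1/\varepsilon$, apply the theorem with $c=\sigma+1$, and replace every edge by $\sigma$ parallel edges. This gives the following.

**Corollary 1.3** *For every $\varepsilon>0$ there is an Eulerian multigraph with nested terminal sets that have a fractional packing of load at most $\varepsilon$, but no edge-disjoint packing.*

### 1.1 Approximate Integer Decompositions for Several Functions

Let $G=(V,E)$ and $f:2^V\to\{0,1\}$, with $f(\emptyset)=f(V)=0$. Put
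$$P(G,f)=\{x\in[0,1]^E:\ x(\delta(S))\ge f(S)\text{ for all }S\subseteq V\}.$$
The integral points of $P(G,f)$ are the *$f$-connectors*. The function $f$ is *proper* if $f(S)=f(V-S)$ for all $S$, and $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$. It is *downward monotone* if $f(A)\ge f(B)$ whenever $\emptyset\ne A\subseteq B$. A terminal set $T$ defines the proper function $f_T$, which equals $1$ on the sets that separate two nodes of $T$.

Call a list $f_1,\dots,f_k$ *$\alpha$-decomposable* in $G$ if the following holds. Whenever $x_j\in P(G,f_j)$ for all $j$ and $u\ge\sum_jx_j$ is integral, there are $f_j$-connectors $h_j$ with $\sum_jh_j\le\alpha u$. Theorem 1.1 says that a list of identical functions from either class is 2-decomposable.

For any list of proper functions, each $2x_j$ dominates a convex combination of $f_j$-connectors. A loss beyond the factor two therefore comes from having to choose the connectors together.

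Chains $f_1\ge\dots\ge f_k$ arise naturally. The level sets of an integer-valued proper function form a chain of $\{0,1\}$ proper functions. In layered multicast, each receiver asks for an initial segment of the layers of a stream, and $T_j$ consists of the sender and the receivers of layer $j$.

### 1.2 Chains of Terminal Sets: Results

Let $\alpha(m)$ be the infimum of all $\alpha$ such that, in every graph, every list $f_{T_1},\dots,f_{T_k}$ of nested terminal sets with at most $m$ distinct members is $\alpha$-decomposable. Thus $\alpha(1)\le2$. Theorem 1.2, together with a simple upper bound in Section 5.2, gives
$$\Omega\!\left(\frac{\log\log m}{\log\log\log m}\right)\le\alpha(m)\le2m .$$

The graphs in Theorem 1.2 are very large, but a small graph already breaks the factor two. Recall Kriesell's conjecture [9]: if $T$ is $2k$-edge-connected in a graph, then there are $k$ edge-disjoint $T$-trees.

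**Theorem 1.4** *We have $\alpha(3)\ge3$. If $\alpha(2)<3$, then Kriesell's conjecture is true.*

The other class of functions in Theorem 1.1 behaves differently.

**Proposition 1.5** *Every list of $\{0,1\}$ downward monotone functions, nested or not, is 2-decomposable.*

Our lower bounds use more than one requirement function. They do not settle Conjecture 1.4 of [3], which concerns $k$ copies of a single skew supermodular function.

#### 1.2.1 Further Related Work

For a single terminal set in an Eulerian graph, the packing theorem is due to Frank, Király and Kriesell [7]. Lau [10] obtained a constant factor without the Eulerian assumption; see [5] for a better constant, and [11, 14] for Steiner forests. Li, Li and Lau [12] used such results to compare routing and coding for a single multicast.

Charikar, Naor and Schieber [2] study a cost minimization problem with nested terminal sets. Cheriyan and Salavatipour [4] prove hardness of packing when edges also carry priorities that restrict their use. In our setting every tree may use every edge, and we know of no earlier lower bound above two.

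The closest earlier work is the gap construction for undirected multicommodity flow of Andrews, Chuzhoy, Guruswami, Khanna, Talwar and Zhang [1]. The base graph in Section 3 adapts their idea of threading paths through the edges of a random hypergraph of large girth. Lemma 2.3 uses the deletion method of Erdős and Hajnal [6].

An instance of [1] cannot simply be made nested, because adding all later pairs to each terminal set increases the fractional load. The new part is Section 4. We arrange many copies of the base graph on a torus, so that each commodity becomes a direction of travel. Nested terminal sets at many scales then force the trees to travel in all these directions. Placing terminals at geometrically decreasing scales is a familiar idea from the online lower bound of Imase and Waxman [8].

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$. The first two facts are standard.

**Claim 2.1** *An even set of nodes in a tree can be partitioned into pairs joined by edge-disjoint paths.*

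**Proof:** Choose a pairing of minimum total length. If two paths shared an edge, re-pairing their four ends would reduce the length. ∎

**Claim 2.2** *Let $d\ge2$, $R\ge1$ and $n=\lceil4R^2\ln d\rceil$. There are $v_1,\dots,v_d\in\{-1,1\}^n$, all with first coordinate $1$, such that $|\langle v_i,v_j\rangle|\le n/R$ for $i\ne j$.*

**Proof:** Choose the vectors independently and uniformly. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-n/(2R^2)}\le2/d^2$. Hence some choice works for all pairs. Negate each vector whose first coordinate is $-1$. ∎

Consider a sequence of partitions of $[d]$. We call the elements of $[d]$ *indices* and the parts *groups*. Groups from different partitions are regarded as distinct. The *incidence graph* joins each group to the indices it contains.

**Lemma 2.3** *Let $c,g\ge2$ and $q\ge1$ be integers, and let $0<\gamma\le1$. Put $b=\lceil2c(4/\gamma)^{c+1}\rceil$ and $D=qb$. For some $d$ with $2\le d\le8(2cD)^g$, there is a sequence of $D$ partitions of $[d]$ into groups of size at most $c$, divided into $q$ blocks of $b$ consecutive partitions, such that:*

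1. *every cycle of the incidence graph contains more than $g$ indices;*
2. *for every block, each $X\subseteq[d]$ with $|X|\ge\gamma d$ contains a group of size exactly $c$ from that block.*

**Proof:** Start with $\nu=8(2cD)^g$ indices. Obtain each partition independently by cutting a uniformly random ordering into groups of size $c$. Note that $\nu\ge\max\{4g,\ 4c/\gamma,\ 32q\}$.

Fix a block and a set $X$ with $|X|\ge\gamma\nu/2$. Reveal the first $\lfloor\gamma\nu/(4c)\rfloor\ge\gamma\nu/(8c)$ groups of a partition, one index at a time. Each revealed index lies in $X$ with conditional probability at least $\gamma/4$. So the probability that $X$ contains no group of the block is at most
$$\exp\!\big(-b(\gamma/4)^c\,\gamma\nu/(8c)\big)\le e^{-\nu}.$$
The probability that this happens for some block and some $X$ is at most $q(2/e)^\nu<1/2$.

A cycle with $h\le g$ indices is specified by those indices and by the partition used for each consecutive pair. There are at most $(\nu D)^h$ choices. Consecutive pairs use different partitions, so the pairs assigned to any one partition are disjoint. Revealing their positions in turn, each pair falls into a common group with conditional probability at most $c/(\nu-2g)\le2c/\nu$. The expected number of short cycles is therefore at most $\sum_{h=2}^g(2cD)^h\le\nu/4$. With probability at least $1/2$ there are at most $\nu/2$ of them.

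Fix an outcome with both properties. Delete one index from each short cycle, and drop empty groups. There remain $d\ge\nu/2$ indices. Any $\gamma d$ of them contain an entire original group from every block. ∎

## 3 Routes and Gates

Fix $c\ge2$ and set
$$K=96c^2,\qquad R=2K,\qquad Q=8K^2,\qquad w=8K,\qquad q=2(w+1),\qquad\gamma=\frac1{64c^2q}.$$
These determine $b$ and $D$ in Lemma 2.3. Apply that lemma with $g=w(2D+1)$. Then obtain $n$ and $v_1,\dots,v_d$ from Claim 2.2.

We define a *base graph* $B$. For each group create an edge with two new ends, called its *gate*. For each $i\in[d]$ create two new nodes $s_i,t_i$ and a path $P_i$ from $s_i$ to $t_i$, called *route $i$*. It traverses the gates of the $D$ groups containing $i$, in the order of the partitions. Its other $D+1$ edges are new, and we call them *private edges with label $i$*. Each gate lies on at most $c$ routes. By Lemma 2.3, two routes share at most one gate.

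**Lemma 3.1** *If $A\subseteq[d]$ and $|A|\le g$, then $B_A=\bigcup_{j\in A}P_j$ is a forest.*

**Proof:** Suppose $B_A$ contains a cycle. The gates form a matching, so the cycle has private edges. These cannot all have the same label $j$, since the cycle would then lie in $P_j$.

Consider the maximal subpaths of the cycle that begin and end with private edges and use a single label. Each is a subpath of a route, and its two ends lie on different gates. Consecutive subpaths have different labels and have ends on a common gate. Listing these labels and gates in order gives a closed walk in the incidence graph that never immediately reverses a step. This walk contains a cycle whose indices all belong to $A$, contrary to Lemma 2.3. ∎

Next put
$$m=dQ^{n-1},\qquad N=Q^{m+1},\qquad\Gamma=\mathbb Z_N^n .$$
The graph $\widetilde B$ has one copy of $B$ for each $p\in\Gamma$. Its nodes are written $(z,p)$, and $p$ is their *position*. For every $i$ and $p$, add a *return edge with label $i$* from $(t_i,p)$ to $(s_i,p+v_i)$. The edge is undirected, but we call this direction *forward*. Return edges have length $1$. Edges within a copy of $B$ have length $1/(2D+1)$, so each route has length $1$. Lengths are used only in the analysis.

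A path in $\widetilde B$ can change copies and bypass some gates. The next lemma limits what a short path gains by doing so.

**Lemma 3.2** *Let $W$ be a path in $\widetilde B$ from a copy of $s_i$ to a copy of $t_i$. Suppose that $W$ has length at most $w$ and contains no return edge with label $i$. Then, for some position $p$ and some block $\beta$, the path $W$ contains all gates of route $i$ from block $\beta$ in copy $p$.*

**Proof:** The path has at most $g$ edges. Let $A$ be the set of labels of its private and return edges. Then $i\in A$ and $|A|\le g$, so $B_A$ is a forest.

There are at most $w$ return edges on $W$. Deleting them leaves at most $w+1$ pieces, each inside one copy of $B$. Every gate on $W$ is adjacent to a private edge of $W$, so each piece projects to a path of $B_A$.

Call a gate of $P_i$ *exceptional* if it lies on $P_j$ for the label $j$ of some return edge of $W$. There are at most $w$ exceptional gates. Every other gate $e$ of $P_i$ lies in the projection of some piece. Otherwise, replacing each return edge by its route would give an $s_i$–$t_i$ walk in the forest $B_A$ that avoids $e$.

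Thus one piece contains at least $(D-w)/(w+1)>2b-1$ gates of $P_i$. Two paths in a forest intersect in a path, so these gates are consecutive on $P_i$. Any $2b$ consecutive gates include a whole block. ∎

## 4 Nested Terminal Sets

In this section we prove Theorem 1.2. Write $\Lambda=dN^n$ for the number of return edges.

### 4.1 Lines, Tubes and Hubs

For $p$ in $\Gamma$ or in $\mathbb Z^n$, define the vector $\pi_i(p)$, with $n-1$ coordinates, by
$$p=p_1v_i+(0,\pi_i(p)).$$
For $y\in\mathbb Z_N^{n-1}$, the *line* $(i,y)$ consists of the copies of $P_i$ at the $N$ positions $p$ with $\pi_i(p)=y$, together with the return edges of label $i$ that join them. Each line is a cycle of $\widetilde B$. There are $\Lambda/N$ lines, and every edge lies on at most $c$ of them.

**Levels.** Write the coordinates of $y$ in base $Q$, with digits numbered $0,\dots,m$ from the least significant. The *level* of the line $(i,y)$ is the largest $a\in[m]$ such that $a\equiv i\pmod d$ and digit $a$ is zero in every coordinate of $y$. The line is *active* if such an $a$ exists.

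For each $i$ there are $Q^{n-1}$ eligible values of $a$. For a random $y$, each succeeds independently with probability $Q^{-(n-1)}$. Hence at least a fraction $1-1/e>1/2$ of the lines are active.

**Tubes.** Let $(i,y)$ have level $a$. Changing digits below $a$ does not change the level. The $Q^{a(n-1)}$ lines obtained in this way form a *tube* of level $a$. The tubes partition the active lines, and all tubes of one level have the same index $i$. The *base* $y_0$ of a tube is obtained by setting all digits below $a$ to zero. Since digit $a$ is also zero,
$$y_0\equiv0\pmod{Q^{a+1}}.\tag{1}$$

For $a\in[m]$ put
$$L_a=RQ^a,\qquad r_a=Q^{a(n-1)}/c,$$
and let $r_0=0$. Then $r_a$ is an integer, $r_{a-1}\le r_a/2$, and $N/L_a$ is an even integer.

**The graph.** We obtain $G$ from $\widetilde B$ by adding a root $\rho$ and doing the following for each tube, of level $a$, index $i$ and base $y_0$.

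- For each multiple $\lambda$ of $L_a$ in $\mathbb Z_N$, add a *hub* of level $a$ with position $\lambda v_i+(0,y_0)$.
- Join this hub to the node $(s_i,\lambda v_i+(0,y))$ for every line $(i,y)$ of the tube. These *access edges* have length $L_a$.
- Join the hub with $\lambda=0$ to $\rho$ by $r_a$ parallel *root edges* of length $0$.

Distinct hubs of the same level have distinct positions.

**The terminals.** Let $k=r_m$. For $1\le j\le k$, let $T_j$ consist of $\rho$ and all hubs whose level $a$ satisfies $r_a\ge j$. These sets are nested, and at most $m$ of them are distinct.

The numbers $K,R,Q,w,q$ and $1/\gamma$ are polynomial in $c$. Hence each of $b$, $D$, $g$, $\log d$, $n$ and $\log m$ is at most $c^{O(c)}$. This proves part 3 of the theorem.

### 4.2 The Fractional Packing

Fix $j$. In every tube whose level $a$ satisfies $r_a\ge j$, choose a line uniformly at random. Take this line, its access edges, and the $j$th root edge of the tube. The union is connected and contains $T_j$, so it contains a $T_j$-tree.

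A line of level $a$ is chosen with probability $1/(cr_a)$ for each of $r_a$ values of $j$. It is therefore chosen $1/c$ times in expectation. Consequently every edge of $\widetilde B$ has load at most $1$. Access edges have load at most $1/c$, and root edges have load at most $1$. This proves part 1.

### 4.3 Short Paths Between Hubs

We show that a short path between two hubs of the same level must pass through many copies of the corresponding route.

**Lemma 4.1** *Let $W$ be a path between distinct hubs of level $a$, and let $i$ be the index of that level. Suppose that $W$ has no root edge and has length at most $KL_a$. Then $W$ contains at least $L_a/4$ edge-disjoint subpaths that satisfy the hypotheses of Lemma 3.2 for $i$.*

**Proof:** Give each traversal of a non-root edge a *displacement* in $\mathbb Z^n$:

- $0$ for an edge inside a copy of $B$;
- $v_j$ for a return edge with label $j$, traversed forward;
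- $(0,y-y_0)$ for an access edge traversed from its hub to the line $(j,y)$. If the hub has level $a'$, the coordinates are taken in $[0,Q^{a'})$.

Reversing a traversal negates its displacement. Modulo $N$, the displacement is the change in position. An edge $e$ with length $\ell(e)$ and displacement $\Delta(e)$ satisfies $\|\Delta(e)\|_\infty\le\ell(e)$. Unless $e$ is a return edge with label $i$, it also satisfies
$$\tfrac1n|\langle\Delta(e),v_i\rangle|\le\ell(e)/R.\tag{2}$$
For return edges this is Claim 2.2. For access edges it follows from $L_{a'}=RQ^{a'}$.

Let $\Delta$ be the total displacement of $W$. Then
$$\|\pi_i(\Delta)\|_\infty\le2\|\Delta\|_\infty\le2KL_a=4K^2Q^a<Q^{a+1}.$$
By (1), and since $Q^{a+1}$ divides $N$, every coordinate of $\pi_i(\Delta)$ is divisible by $Q^{a+1}$. Therefore $\pi_i(\Delta)=0$, that is, $\Delta=\Delta_1v_i$.

The integer $\Delta_1$ is a multiple of $L_a$, and it is nonzero because the two hubs have different positions. Reversing $W$ if necessary, we have $\frac1n\langle\Delta,v_i\rangle=\Delta_1\ge L_a$. By (2), the edges other than return edges with label $i$ contribute at most $KL_a/R=L_a/2$ to this quantity. So, among the return edges with label $i$, forward traversals outnumber backward ones by at least $L_a/2$.

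List these return edges in their order along $W$. At least $L_a/2-1$ consecutive pairs in the list are both forward. The subpath strictly between such a pair runs from a copy of $s_i$ to a copy of $t_i$ and has no return edge with label $i$.

These subpaths are edge-disjoint, so at most $L_a/8$ of them have length greater than $w=8K$. At least $L_a/4$ remain. None of the remaining ones contains an access edge, because every access edge has length at least $RQ>w$. Hence they lie in $\widetilde B$. ∎

### 4.4 Integral Packings

We now prove part 2. Suppose for a contradiction that $H_j$ is a $T_j$-tree for each $j$, and that every edge lies in fewer than $c$ of these trees.

For $r_{a-1}<j\le r_a$, the tree $H_j$ contains all hubs of level $a$, and their number is even. Use Claim 2.1 to pair them by edge-disjoint paths in $H_j$. Give each such path *weight* $L_a$. Let $\mathcal W$ be the collection of all these paths, over all $j$. Every edge lies on fewer than $c$ members of $\mathcal W$.

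A tube of level $a$ has $N/L_a$ hubs and $cr_a$ lines. Charge half the weight of each path to each of its ends. The tube then receives $(r_a-r_{a-1})N/2\ge r_aN/4$, which is at least $N/(4c)$ per line. There are at least $\Lambda/(2N)$ active lines, so $\mathcal W$ has total weight at least $\Lambda/(8c)$.

We discard two kinds of paths.

*Paths that contain a root edge.* There are at most $\Lambda/(cN)$ root edges, and hence at most $\Lambda/N$ such paths. Their total weight is at most
$$\frac{\Lambda L_m}{N}=\frac{\Lambda}{4K}\le\frac{\Lambda}{32c}.$$

*Paths whose length exceeds $K$ times their weight.* The copies of $B$ have total length at most $\Lambda$, and the return edges have total length $\Lambda$. The access edges of an active line have total length $N$, so all access edges together have length at most $\Lambda$. The lengths of the members of $\mathcal W$ thus sum to at most $3c\Lambda$. The paths of this kind have total weight at most $3c\Lambda/K=\Lambda/(32c)$.

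The remaining paths have total weight at least $\Lambda/(16c)$. By Lemma 4.1 they provide at least $\Lambda/(64c)$ subpaths to which Lemma 3.2 applies. Every edge lies on fewer than $c$ of these subpaths.

Assign to each subpath one triple $(i,p,\beta)$ given by Lemma 3.2. Subpaths with the same triple share a gate, so each triple is assigned fewer than $c$ times. The number of distinct triples is therefore at least
$$\frac{\Lambda}{64c^2}=\gamma d\cdot qN^n .$$
There are $qN^n$ pairs $(p,\beta)$. Hence some pair occurs with a set $X$ of at least $\gamma d$ different indices.

By Lemma 2.3, $X$ contains a group of size $c$ from block $\beta$. The gate of this group in copy $p$ lies on $c$ of our subpaths, one for each member of the group. This contradiction proves Theorem 1.2. ∎

## 5 Where Does the Factor Two Survive?

### 5.1 Two and Three Terminal Sets

One additional terminal set can use up the second copy of every edge.

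**Lemma 5.1** *Let $G_0$ be 2-edge-connected, and let $T_1\supseteq\dots\supseteq T_k$ have at most $m$ distinct members. Suppose that $x_j\in P(G_0,f_{T_j})$ and that $\sum_jx_j\le\frac12$ on every edge. If $\alpha(m+1)<3$, then $G_0$ contains edge-disjoint $T_j$-trees for $1\le j\le k$.*

**Proof:** Subdivide every edge once to obtain $G$, and copy each $x_j$ to both halves of each edge. Add the terminal set $T_0=V(G)$, with $x_0=\frac12$ everywhere. All these vectors are feasible, and their sum is at most $1$ on each edge.

If $\alpha(m+1)<3$, there are connectors $h_0,\dots,h_k$ that use each edge at most twice. The spanning connector $h_0$ uses at least one half of every edge of $G_0$. Hence at most one other connector uses both halves. Give the edge to that connector. The resulting subgraphs of $G_0$ are edge-disjoint, and they connect their terminal sets. ∎

**Proof of Theorem 1.4:** Suppose that $\alpha(2)<3$, and let $T$ be $2k$-edge-connected in some graph. We may restrict to the 2-edge-connected component containing $T$. Apply Lemma 5.1 with $T_j=T$ and $x_j=1/(2k)$ everywhere. This gives $k$ edge-disjoint $T$-trees, as Kriesell's conjecture asserts.

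To show that $\alpha(3)\ge3$, we construct an instance of Lemma 5.1 with two distinct sets and no edge-disjoint trees.

A *link* between nodes $z,z'$ is built from four disjoint 4-cycles, called *squares*. Square $h$ has nodes $\mathsf W_h,\mathsf N_h,\mathsf E_h,\mathsf S_h$ in cyclic order. Add the *horizontal* edges $z\mathsf W_h$ and $\mathsf E_hz'$ for $1\le h\le4$. Add new nodes $o_1,o_2,o_3$ and the *vertical* edges
$$z\mathsf N_1,\qquad\mathsf S_ho_h,\ \ o_h\mathsf N_{h+1}\quad(1\le h\le3),\qquad\mathsf S_4z'.$$

Form $G_0$ by placing nodes $z_1,\dots,z_5$ on a cycle, with a link between each consecutive pair. This graph is 2-edge-connected. Let $T_2=\dots=T_5=\{z_1,\dots,z_5\}$, and let $T_1$ also contain the nodes $o_h$ of every link.

Define the fractional solutions as follows.

| | horizontal edges | vertical edges | square edges |
|---|---|---|---|
| $x_1$ | $0$ | $1/2$ | $1/4$ |
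| each of $x_2,\dots,x_5$ | $1/8$ | $0$ | $1/16$ |

Their sum is $1/2$ on every edge. Each $x_j$ supports, on disjoint edge sets, a flow of value $1/2$ between every two cyclically consecutive nodes of $T_j$. A cut that splits $T_j$ separates at least two such pairs, so $x_j$ is feasible.

Suppose that edge-disjoint trees $H_1,\dots,H_5$ exist. Each of $H_2,\dots,H_5$ contains a path across all but at most one of the five links. So some link, with ends $z,z'$, is crossed by all four of these trees.

The node $o_h$ has degree two and $H_1$ uses an edge at it. Hence none of the four paths passes through any $o_h$, and each passes through a single square. Every square has only one edge to $z$ or only one edge to $z'$, so every square carries exactly one path.

For $h\in\{2,3\}$, the path through square $h$ uses both of its horizontal edges. It also uses both square edges at $\mathsf N_h$ or both square edges at $\mathsf S_h$. After these edges are removed, $o_2$ cannot reach $\mathsf N_2$ or $\mathsf S_3$, and so it cannot reach $z$ or $z'$. This contradicts the existence of $H_1$. ∎

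### 5.2 An Upper Bound for Proper Functions

Consider a list with $m$ distinct proper functions, and an integral $u\ge\sum_jx_j$. If $f$ occurs $\kappa$ times, then $u(\delta(S))\ge\kappa f(S)$ for all $S$. So the vector with entries $\min\{u_e,\kappa\}/\kappa$ belongs to $P(G,f)$. Theorem 1.1 gives $\kappa$ $f$-connectors with sum at most $2u$. Treating the $m$ functions separately shows that $\alpha(m)\le2m$.

### 5.3 Downward Monotone Functions

We combine the deficient sets used in [3, Section 4.2] with the matroid base packing theorem (see [13, Chapter 42]). That theorem says that matroids on a set $E$, with rank functions $\mathrm{rk}_1,\dots,\mathrm{rk}_k$, have pairwise disjoint bases if and only if
$$|E-Z|\ge\sum_j\big(\mathrm{rk}_j(E)-\mathrm{rk}_j(Z)\big)\quad\text{for all }Z\subseteq E.$$

**Proof of Proposition 1.5:** Delete the edges with $u_e=0$, and fix $j$. Let $S_1,\dots,S_l$ be the minimal nonempty sets $S$ with $x_j(\delta(S))<1$. There is at least one, since $\delta(V)=\emptyset$. They are disjoint, because
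$$x_j(\delta(A))+x_j(\delta(B))\ge x_j(\delta(A-B))+x_j(\delta(B-A)).$$

Let $U=V-\bigcup_hS_h$. Let $G_j$ be the disjoint union of the graphs $G[S_h]$ and the graph obtained from $G$ by contracting $V-U$. Let $M_j$ be the graphic matroid of $G_j$, with all other edges of $G$ added as loops.

Partition the nodes of one of these graphs into $p\ge2$ parts. We claim that the edges between parts have $2x_j$-value at least $p-1$. In $G[S_h]$, this value is at least $p-x_j(\delta(S_h))>p-1$, by minimality of $S_h$. In the contracted graph, $p-1$ parts lie in $U$, and each has a cut of $x_j$-value at least $1$. It follows that each of these graphs is connected, and that
$$2x_j(E-Z)\ge\mathrm{rk}_j(E)-\mathrm{rk}_j(Z)\quad\text{for all }Z\subseteq E.\tag{3}$$

Every base of $M_j$ is an $f_j$-connector. Indeed, $f_j(S_h)=0$, so a set $A$ with $f_j(A)=1$ contains no $S_h$. Thus $A$ either splits some $S_h$ or is contained in $U$. In both cases the base has an edge in $\delta(A)$.

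Replace each edge $e$ by $2u_e$ parallel elements in all the matroids. It suffices to check the packing condition on sets that contain all or none of the copies of each edge. For these it follows by summing (3) over $j$. The disjoint bases give the required connectors. ∎

## 6 Conclusions

For downward monotone functions, the factor two of Theorem 1.1 survives when the functions differ. For proper functions no constant survives, even along a chain of Steiner tree requirements. Strengthening the relaxation cannot repair this, since the fractional solutions in Theorem 1.2 are already convex combinations of trees.

We leave two questions open. The first is the growth rate of $\alpha(m)$, for which our bounds are far apart. The second is whether $\alpha(2)=2$; by Theorem 1.4, a positive answer would prove Kriesell's conjecture.
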